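\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}
\allowdisplaybreaks

\begin{document}

\title{\bf A Sharp Threshold for Strong Consistency of the Penalized Maximum Likelihood Estimator for Skew Normal Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An over-specified skew normal mixture is not identifiable when one of the true components is normal. Existing consistency proofs for the penalized maximum likelihood estimator do not cover this case. We show that the estimator of Jin, Xu, Zhu and Zhu nevertheless converges in probability to the true mixing distribution, and we find the threshold for almost sure convergence. Let the scale and shape penalties have weights $(\log n)^{-\alpha}$ and $(\log\log n)^{\beta}$, with $\alpha\geq0$ and $\alpha,\beta\neq1$. Strong consistency holds for every putative order at least the true one, at every mixing distribution that is identifiable at its own order, if and only if $\max(\alpha,\beta)>1$. Below the threshold it fails at every over-specified normal mixture, so the known theorem is false as stated. For the tuning recommended in practice we prove strong consistency. We also weaken the penalty conditions in the identifiable case and give a Hellinger rate.
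\end{abstract}

\section{Introduction}

Mixtures of skew normal (SN) distributions are a common model for data made up of several asymmetric groups (Lin {\em et al.} 2007). With $\phi$ and $\Phi$ the standard normal density and distribution function, the SN density of Azzalini (1985) and its mixture of order $p$ are
\[
f_\theta(x)=\frac2\sigma\,\phi\Big(\frac{x-\mu}\sigma\Big)\Phi\Big(\lambda\frac{x-\mu}\sigma\Big),
\qquad f_\Psi=\sum_{k=1}^p\pi_kf_{\theta_k},
\]
where $\theta=(\mu,\sigma,\lambda)\in\mathbb R\times(0,\infty)\times\mathbb R$. The symbol $\Psi$ stands both for the parameter vector and for the mixing distribution $\sum_k\pi_k\delta_{\theta_k}$. Convergence of $\Psi$ means weak convergence. The data $X_1,X_2,\ldots$ are i.i.d.\ from $f_0=f_{\Psi_0}$, where $\Psi_0$ has $p_0\leq p$ atoms.

The log-likelihood $\ell_n(\Psi)=\sum_{i\leq n}\log f_\Psi(X_i)$ is unbounded, and fitted shape parameters may diverge. Jin {\em et al.} (2016) therefore maximize
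\[
p\ell_n(\Psi)=\ell_n(\Psi)+p_n(\Psi),\qquad p_n(\Psi)=\sum_{k=1}^pp_n(\sigma_k)+\sum_{k=1}^pp_n(\lambda_k).
\]
With $s_n^2$ the sample variance and $\rho(\lambda)=\lambda^2-\log(1+\lambda^2)$, they propose
\begin{equation}\label{pen}
p_n(\sigma)=-a_n\{s_n^2/\sigma^2+\log(\sigma^2/s_n^2)-1\},\qquad p_n(\lambda)=-b_n\rho(\lambda),
\end{equation}
and recommend $a_n=1/n$ and $b_n=0.05/\log n$. Their main result (Theorems 3.4 and 3.6 of the arXiv version) states that, under conditions C1--C3 on the penalties, the penalized maximum likelihood estimator (PMLE) is strongly consistent whenever $p\geq p_0$.

For normal mixtures such results are due to Ciuperca {\em et al.} (2003) and Chen {\em et al.} (2008). Tanaka (2009) allowed much weaker scale penalties in location-scale mixtures of known order. For SN mixtures, Jin {\em et al.} (2023) studied a constrained estimator. Ho and Nguyen (2019) obtained convergence rates on compact parameter sets, in a framework that assumes identifiability.

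However, SN mixtures are not identifiable, because
\begin{equation}\label{mirror}
\tfrac12f_{(\mu,\sigma,\lambda)}+\tfrac12f_{(\mu,\sigma,-\lambda)}=f_{(\mu,\sigma,0)}.
\end{equation}
For $\lambda\neq0$ we call the two components on the left a {\em mirror pair}. If $p>p_0$ and some true component is normal, a continuum of mixing distributions has density $f_0$. The strict Jensen inequality used by Jin {\em et al.} (2016) then fails. A vanishing shape penalty gives no evident reason for the PMLE to prefer $\Psi_0$ to these competitors.

In this paper we show that the outcome depends on a contest between two uses of a spare component. As a component of tiny weight that fits noise, it raises the penalized log-likelihood by about
\[
G_n=\tfrac12\log\log n+\tfrac12\log(1/a_n).
\]
As half of a mirror pair it usually gains far less. Along rare sample sizes, however, it gains as much as
\[
L_n=\log\log n,
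\]
at a cost of order $b_n$ in the shape penalty. Hence the PMLE is consistent in probability. It is strongly consistent if $\liminf G_n/L_n>1$ or $b_n/L_n\to\infty$. It fails to be so if $\limsup G_n/L_n<1$ and $b_n/L_n\to0$.

Both quantities have precedents. The term $\frac12\log\log n$ is the divergence found by Hartigan (1985) for two-component normal location mixtures and made precise by Liu and Shao (2004). Gassiat and van Handel (2013) proved laws of the iterated logarithm for mixture likelihood ratios and identified $\log\log n$ as the minimal penalty for order selection. Their exact constants require an integrable envelope for the normalized scores, which does not exist here. Our main technical step is an almost sure bound with exact leading constants when locations are unbounded and scales may shrink.

Section~2 contains the technical lemmas and the conditions on the penalties. Section~3 states the consistency theorems and their converse, and Section~4 concludes. All proofs are in the Appendix.

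\section{Preliminaries}

\subsection{Technical lemmas}

Write $\Lambda_n(\Psi)=\ell_n(\Psi)-\ell_n(\Psi_0)$, $h(f,g)=\|\sqrt f-\sqrt g\|_2$ and $h_\Psi=h(f_\Psi,f_0)$. The positive constants $c,C$ may change from line to line. They depend on $\Psi_0$, $p$ and other quantities declared fixed.

Limits of mixing distributions are taken on $\bar\Theta=\mathbb R\times(0,\infty)\times[-\infty,\infty]$, where $\lambda=\pm\infty$ gives the half normal densities. Let $\rho(\Psi)$ be the sum of $\rho(\lambda)$ over the atoms of $\Psi$. We call $\Psi_0$ {\em reduced} if it contains no mirror pair. We call it {\em minimal} if no other mixing distribution with at most $p_0$ atoms has the same density. Thus minimality is identifiability at the true order.

\begin{lem}\label{fibre}
Every finite SN mixture has exactly one reduced mixing distribution. Let $\Psi_0$ be reduced, and let $\Psi\neq\Psi_0$ be finitely supported on $\bar\Theta$ with $f_\Psi=f_0$ a.e. Then $\Psi$ arises from $\Psi_0$ by spreading the mass of normal atoms symmetrically in $\lambda$. It has at least $p_0$ atoms, and $\rho(\Psi)>\rho(\Psi_0)$.

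A mixing distribution is minimal if and only if it is reduced and no normal atom shares its $(\mu,\sigma)$ with another atom. If $\Psi_0$ is minimal, every $\Psi$ as above has more than $p_0$ atoms.
\end{lem}

For a large integer $N$ put $T=\sqrt{\log N}$. Call $(\sigma_*,D)$ {\em admissible} if $N^{-10}\leq\sigma_*\leq1$ and $D\geq\log^2(T/\sigma_*)$. For $0\leq m\leq p$ define
\[
\Gamma_N(\sigma_*,D,m)=\big\{\Psi:\ \min_k\sigma_k\geq\sigma_*,\ \max_k|\lambda_k|\leq D,\ \#\{k:\pi_k\geq N^{-1/2}\}\geq m\big\}.
\]
The next lemma says that each component of small weight contributes at most about $\log(T/\sigma_*)$ to the log-likelihood.

\begin{lem}\label{upper}
Almost surely the following holds for all large powers of two $N$. For all $N/2\leq n\leq N$, all admissible pairs $(\sigma_*,D)$ of integer powers of two, all $m$ and all $\Psi\in\Gamma_N(\sigma_*,D,m)$,
\begin{align}
\Lambda_n(\Psi)&\leq(p-m)\log(T/\sigma_*)+C\log D+L_N,\label{up1}\\
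\Lambda_n(\Psi)&\leq-cNh_\Psi^2\qquad\text{if }Nh_\Psi^2>D.\label{up2}
\end{align}
With probability tending to one, (\ref{up1}) holds with the same uniformity without the term $L_N$.
\end{lem}

This contribution is attained.

\begin{lem}\label{lower}
Fix $j\geq1$ and $\varepsilon>0$. There is $\bar\sigma>0$ with the following property. Let the sample have a density $g$ with $f_0/2\leq g\leq2f_0$, let $N^{\varepsilon-1}\leq\sigma\leq\bar\sigma$, and put $G=\log(T/\sigma)$. For large $N$, with probability at least $1-e^{-cG^2}-N^{-c}$, for every $n\in[N/2,N]$ there are normal densities $g_1,\ldots,g_j$ of scale $\sigma$ and weights $\pi_l>0$ with $\sum_l\pi_l<1$ such that
\[
\sum_{i=1}^n\log\frac{(1-\sum_l\pi_l)g+\sum_l\pi_lg_l}{g}(X_i)\geq jG-C\log G.
\]
\end{lem}

\subsection{Choice of penalties}

The PMLE $\tilde\Psi_n$ is any measurable estimator with $p\ell_n(\tilde\Psi_n)\geq\sup p\ell_n-1$. When $p>p_0$, we evaluate $p_n(\Psi_0)$ after adding copies of a true component with weight zero. We use two conditions.
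\begin{itemize}
\item[\bf P1.] There is $\kappa_n$ with $\log n\leq\kappa_n=o(n)$ such that, almost surely for large $n$, $p_n(\Psi_0)\geq-\kappa_n$ and
\[
p_n(\sigma)\leq\kappa_n+\min(0,\log\sigma),\qquad p_n(\lambda)\leq\kappa_n\qquad\text{for all }\sigma,\lambda.
\]
\item[\bf P2.] The penalties are (\ref{pen}), with $n^{\varepsilon-2}\leq a_n\leq1$ for a fixed $\varepsilon>0$, $0<b_n=o(n)$ and $\log^+(1/b_n)=o(G_n)$.
\end{itemize}
Condition P1 follows from C1--C3 of Jin {\em et al.} (2016) together with $p_n(\lambda)=o(n)$, which their proofs also use. Where their C2 asks for $(\log n)^2\log\sigma$, P1 asks only for $\log\sigma+o(n)$. Condition P2 holds for their recommended tuning. Since
\begin{equation}\label{elem}
1/u+\log u-1\geq\max\{0,1/(2u)-1\},\qquad\rho(\lambda)\geq\max\{0,\lambda^2/2-1\},
\end{equation}
P2 implies P1 with $\kappa_n=C(\log n+b_n)$.

\section{Strong Consistency of The Penalized MLE}

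\subsection{Consistency in the identifiable case}

\begin{thm}\label{thm1}
Assume P1 and $p\geq p_0$. Almost surely $h^2_{\tilde\Psi_n}=O(\kappa_n/n)$, the sequence $\tilde\Psi_n$ is relatively compact on $\bar\Theta$, and all its limit points have density $f_0$. In particular $\tilde\Psi_n\to\Psi_0$ almost surely if $\Psi_0$ is minimal and either $p=p_0$ or $\Psi_0$ has no normal atom.
\end{thm}

By Lemma~\ref{fibre}, the last sentence covers exactly the cases in which $\Psi_0$ is identifiable among mixtures of order $p$. Thus it contains the consistency theorems of Jin {\em et al.} (2016) wherever their argument applies.

\subsection{Consistency without identifiability}

Our main result removes the restriction on normal atoms. Let $m_n$ be the number of components of $\tilde\Psi_n$ with weight at least $n^{-1/2}$.

\begin{thm}\label{thm2}
Assume P2 and $p\geq p_0$.
\begin{itemize}
\item[(a)] If $\Psi_0$ is minimal, then $\tilde\Psi_n\to\Psi_0$ in probability.
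\item[(b)] If $\Psi_0$ is minimal and $\liminf\log(1/a_n)/\log\log n>1$, then $\tilde\Psi_n\to\Psi_0$ almost surely. If also $b_n=O(G_n)$, then almost surely $m_n=p_0$ for all large $n$.
\item[(c)] If $\Psi_0$ is reduced and $b_n/\log\log n\to\infty$, then $\tilde\Psi_n\to\Psi_0$ almost surely.
\end{itemize}
\end{thm}

Part (b) applies to $a_n=1/n$ and $b_n=0.05/\log n$. Part (c) applies to every finite SN mixture density, since each has a reduced mixing distribution.

\subsection{Sharpness of the conditions}

Let $V$ be the span of the following functions: $x^jf_{\theta_{0k}}(x)$, $0\leq j\leq3$, for each normal atom, and $f_{\theta_{0k}}$ with its three parameter derivatives for each other atom. Call $\Psi_0$ {\em regular} if $\dim V=4p_0$. This is nonsingularity of the Fisher information in the centred parametrization of Azzalini (1985). Every normal mixture is minimal and regular, because the ratio of two distinct normal densities grows or decays at least exponentially as $x\to\infty$.

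\begin{thm}\label{thm3}
Let $\Psi_0$ be regular with at least one normal atom, and let $p>p_0$. Assume P2 and
\[
\limsup\frac{\log(1/a_n)}{\log\log n}<1,\qquad b_n=o(\log\log n).
\]
Then $\Psi_0$ has a neighbourhood $\mathcal U$ such that, almost surely, $\tilde\Psi_n\notin\mathcal U$ for infinitely many $n$.
\end{thm}

\textit{Remark}. The choice $a_n=b_n=1$ satisfies C1--C3. With $N(0,1)$ data and $p=2$, Theorem~\ref{thm3} is therefore a counterexample to Theorem 3.6 of Jin {\em et al.} (2016), even for the exact maximizer.

Theorems \ref{thm2} and \ref{thm3} together give the threshold.

\begin{cor}
Let $p\geq2$, $a_n=(\log n)^{-\alpha}$ and $b_n=(\log\log n)^\beta$, where $\alpha\geq0$ and $\alpha,\beta\neq1$. The PMLE is consistent in probability at every minimal $\Psi_0$ with $p_0\leq p$. It is strongly consistent at all of them if and only if $\max(\alpha,\beta)>1$.
\end{cor}

\section{Conclusions}

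The PMLE recovers a minimal SN mixing distribution even when the fitted model cannot identify it. Almost sure recovery holds if the scale penalty is weak enough or the shape penalty is strong enough, and the critical sizes are $a_n=1/\log n$ and $b_n=\log\log n$. We have not decided the critical cases themselves. Shape penalties weaker than P2 allows, and multivariate mixtures, also remain open.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We first collect some facts. Put $\omega=\sigma/\sqrt{1+\lambda^2}$ and $\Delta=\lambda\omega$. Then $f_\theta$ is the density of $\mu+\Delta|Z_1|+\omega Z_2$ for independent standard normal $Z_1,Z_2$. It gives mass more than $2/3$ to $[\mu-\sigma,\mu+\sigma]$. Define the tail scales $(\tau_-,\tau_+)$ as $(\omega,\sigma)$ if $\lambda\geq0$ and $(\sigma,\omega)$ otherwise. The convolution $f_\theta*\phi$ is SN, with the same $\mu$ and with $\tau_\pm^2$ increased by one. By Mills' ratio,
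\begin{align}
f_\theta(x)&\asymp\sigma^{-1}e^{-(x-\mu)^2/2\tau_\pm^2}(1+k_\pm|x-\mu|)^{-1},&&\pm(x-\mu)\geq0,\label{mills}\\
f_0(x)&\asymp e^{-(x-\mu_\pm)^2/2\sigma_\pm^2}(1+|x|)^{-\nu_\pm},&&\pm x\geq0.\label{tail}
\end{align}
Here $k_\pm=(\mp\lambda)^+/\sigma\leq1/\tau_\pm$, $\sigma_\pm$ is the largest true value of $\tau_\pm$, $\mu_\pm$ are constants, and $\nu_\pm\in\{0,1\}$. Integration along a horizontal line gives
\begin{equation}\label{cplx}
|\Phi(u+iv)|\leq e^{v^2/2}\Phi(u).
\end{equation}

The real field expanded by $\exp$ and $\Phi$ is o-minimal (Wilkie 1999). Uniform finiteness and the Vapnik--Chervonenkis property of definable families (van den Dries 1998, Chapters 3 and 5) give a constant $K$ with three properties. A linear combination of $2p$ SN densities changes sign at most $K$ times. Each $\sqrt{f_\Psi}-\sqrt{f_0}$ has at most $K$ turning points. The class $\{f_\Psi\}$ is VC-subgraph of index at most $K$.

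Throughout, $N$ is large and $P_g$ is the law of an i.i.d.\ sample from $g$. Suprema over sets of mixtures are measurable by continuity in $\Psi$.

\subsection*{Proof of Lemma \ref{fibre}}
\begin{proof}
We claim that the $f_\theta$ with $-\infty\leq\lambda\leq0$ are linearly independent. Suppose a combination vanishes and let $x\to+\infty$, where the terms with $\lambda=-\infty$ are zero. Group the others by $(\mu,\omega)$. Each group equals
\[
e^{-(x-\mu)^2/2\omega^2}\Big\{c_0+\sum_ic_i\mathcal R(k_i(x-\mu))\Big\},\qquad
\mathcal R(u)=\frac{\Phi(-u)}{\phi(u)}\sim\sum_{j\geq0}\frac{(-1)^j(2j-1)!!}{u^{2j+1}},
\]
where the $k_i=|\lambda_i|/\sigma_i$ are distinct and positive. Unless all coefficients vanish, Vandermonde's determinant shows that the bracket is asymptotic to a nonzero multiple of a power of $x$. Distinct nontrivial groups thus have distinct orders of magnitude, so there are none. The terms with $\lambda=-\infty$ are handled likewise as $x\to-\infty$.

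Now eliminate positive shapes by (\ref{mirror}). Two mixing distributions have the same density exactly when, at each $(\mu,\sigma)$, they have the same total mass and the same differences $\Psi\{(\mu,\sigma,\lambda)\}-\Psi\{(\mu,\sigma,-\lambda)\}$. Merging mirror pairs produces a reduced representation. If $\Psi_0$ is reduced, $\Psi$ is the sum of the non-normal part of $\Psi_0$ and a symmetric spreading of its normal part. Each normal atom yields at least one atom outside the non-normal part. If $\Psi\neq\Psi_0$, then $\Psi$ contains a mirror pair, and one of its members is not an atom of $\Psi_0$. This proves the first paragraph.

Merging a mirror pair does not increase the number of atoms. Neither does spreading a normal atom to $\pm\lambda$ when $(\mu,\sigma,\lambda)$ is already an atom. If neither move is available, every nontrivial spreading increases the number of atoms. This proves the second paragraph.
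\end{proof}

\subsection*{Proof of Lemma \ref{upper}}

Let $J$ be the smallest interval containing $\{f_0\geq1/(N\log^2N)\}$, and let $\Omega_N=\{X_1,\ldots,X_N\in J\}$. By (\ref{tail}), $J\subset[-CT,CT]$, $f_0\geq c/(N\log^2N)$ on $J$, and $P_{f_0}(\Omega_N^c)\leq C/\log^2N$. The last bound is summable over powers of two. A set $B$ of mixture densities is a {\em cell} if
\[
\int_J\Big(\sup_{f\in B}\sqrt f-\inf_{f\in B}\sqrt f\Big)^2\leq\frac1N.
\]
Subsets of cells are cells. We show that a cell behaves like a single density, and then count cells. The first step follows the covering approach to the Shtarkov integral (Opper and Haussler 1999; Gr\"unwald and Mehta 2019).

\begin{alem}\label{cell}
For each cell $B$ there is a density $q$, within Hellinger distance $2N^{-1/2}$ of some member of $B$, with the following property. For any positive density $f^*$, any $n_1\leq N$, any event $A$ determined by $X_1,\ldots,X_{n_1}$, any $y\in\mathbb R$ and any $\zeta\in(0,1)$,
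\[
P_{f^*}\Big(A\cap\Omega_N\cap\Big\{\max_{n_1\leq n\leq N}\sup_{f\in B}\sum_{i\leq n}\log\frac f{f^*}(X_i)\geq y\Big\}\Big)\leq C_\zeta e^{-y}P_q(A)^{1-\zeta}.
\]
\end{alem}
\begin{proof}
Let $\bar f=\sup_Bf$ and $\underline f=\inf_Bf$. Choose $g\in B$ whose mass off $J$ is within $1/N$ of the infimum over $B$. Let $f^\circ$ equal $f$ on $J$ and $g$ off $J$, so that $\int f^\circ\leq1+1/N$. Let $q_0$ equal $\max(g,\bar f/4)$ on $J$ and $g$ off $J$. Where $\bar f>4g$ we have $\bar f/4\leq(\bar f^{1/2}-g^{1/2})^2$. Hence $1\leq\int q_0\leq1+1/N$, and $q=q_0/\int q_0$ satisfies $h(q,g)\leq2N^{-1/2}$.

The functions $\varphi_f=f^\circ/q_0-1$ form a VC-subgraph class of bounded index, and $E_q\varphi_f\leq1/N$. They have the envelope $F=1_J(\bar f-\underline f)/q_0$, with $F\leq4$ and $E_qF^2\leq16/N$. Therefore
\[
M_n:=\sup_B\prod_{i\leq n}\frac{f^\circ}q(X_i)\leq e^{2+Z_n},\qquad Z_n=\sup_B\Big|\sum_{i\leq n}\{\varphi_f(X_i)-E_q\varphi_f\}\Big|.
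\]
Given the sample, the supremum of the symmetrized process has sub-Gaussian norm at most $C\{\sum_iF^2(X_i)\}^{1/2}$ (van der Vaart and Wellner 1996, Theorems 2.2.4 and 2.6.7). Symmetrization thus gives, for each $r>1$,
\[
E_qe^{rZ_N}\leq CE_q\exp\Big\{Cr^2\sum_{i\leq N}F^2(X_i)\Big\}\leq C(1+C_r/N)^N.
\]
As $Z_n$ is a submartingale, Doob's inequality bounds $E_q\max_{n\leq N}M_n^r$ by a constant depending on $r$. Split the event of the lemma according to the first $n\geq n_1$ at which the level $y$ is reached. At that time $\prod_{i\leq n}f^*(X_i)\leq e^{-y}M_n\prod_{i\leq n}q(X_i)$. The probability is thus at most $e^{-y}E_q(1_A\max_nM_n)$, and H\"older's inequality finishes the proof.
\end{proof}

Take $f^*=f_0$ and $n_1=N/2$, and let $\Lambda(B)$ be the maximum in Lemma~\ref{cell}. Then
\begin{align}
P_{f_0}(\Omega_N,\ \Lambda(B)\geq y)&\leq Ce^{-y},\label{ca}\\
P_{f_0}(\Omega_N,\ \Lambda(B)\geq-D/32)&\leq Ce^{-D/32}\quad\text{if }Nh^2(f,f_0)\geq D\text{ on }B.\label{cb}
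\end{align}
For (\ref{cb}) use $\zeta=1/2$ and $A=\{\prod_{i\leq n_1}(q/f_0)(X_i)\leq1\}$. Both $P_q(A)$ and $P_{f_0}(A^c)$ are at most $e^{-Nh^2(q,f_0)/4}\leq Ce^{-D/8}$.

\begin{alem}\label{grid}
Put $u_f=\sqrt f-\sqrt{f_0}$, and let $M\geq2$ be an integer. Fix a partition of $J$ into at most $M$ intervals $I$. The mixtures with $|I|\sup_Iu_f^2\leq M/N$ for every $I$ form a union of at most $M^C$ cells.
\end{alem}
\begin{proof}
Put $H_I^2=M/(N|I|)$. Divide each rectangle $I\times[-H_I,H_I]$ by a regular $M'\times M'$ grid, where $M'=C_1M^2$. Classify $f$ by the grid nodes that lie below the graph of $u_f$, and by the grid columns that contain its turning points. By Sauer's lemma there are at most $M^C$ classes.

Fix a class and a member $f$. On a column without turning points, the oscillation of the whole class is at most the variation of $u_f$ on that column plus $4H_I/M'$. On the other columns it is at most $2H_I$. These bounds add up to at most $CH_I$ over $I$. So the squared oscillation has integral at most $CH_I^2|I|/M'$ over $I$, and at most $CM^2/(NM')$ over $J$. This is at most $1/N$ for large $C_1$.
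\end{proof}

With the trivial partition, Lemma~\ref{grid} shows that
\begin{equation}\label{crude}
\text{the mixtures with all }\sigma_k\geq N^{-10}\text{ form a union of at most }N^C\text{ cells.}
\end{equation}
A sharper count needs three more lemmas. The first is a form of the Bautin ideal argument for analytic families (see Fran\c coise and Yomdin 1997).

\begin{alem}\label{bautin}
Let $I$ be a nondegenerate interval and let $U\subset\mathbb C^d$ be open. Let $F(x,\xi)$ be continuous on $I\times U$ and holomorphic in $\xi$, with $|F(x,\xi)|\leq b(x)$. For each compact subset of $U$ there are $C$ and a bounded interval $I'\subset I$ such that, for $\xi$ in that subset and $x\in I$,
\[
|F(x,\xi)|\leq Cb(x)\int_{I'}|F(y,\xi)|\,dy.
\]
\end{alem}
\begin{proof}
It suffices to work near one point $\xi_0$. The ring of holomorphic germs at $\xi_0$ is Noetherian. Hence the ideal $\mathfrak a$ generated by the integrals of $F(y,\cdot)$ over compact subintervals of $I$ is generated by finitely many of them, $H_1,\ldots,H_r$. By Krull's theorem $\mathfrak a=\bigcap_k(\mathfrak a+\mathfrak m^k)$, with $\mathfrak m$ the maximal ideal. So $\mathfrak a$ is closed under convergence of Taylor coefficients.

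The bounded holomorphic functions on a small ball about $\xi_0$ whose germs lie in $\mathfrak a$ therefore form a Banach space. It contains each $F(x,\cdot)$, which is a uniform limit of averages. It is the union over large integers $k$ of the closed, convex, symmetric sets
\[
\{H:\ |H(\xi)|\leq k\max_i|H_i(\xi)|\ \text{for }|\xi-\xi_0|\leq1/k\}.
\]
By Baire's theorem one of these contains a ball about zero. Apply this to $F(x,\cdot)/b(x)$.
\end{proof}

We record one consequence. Let $t$ be a linear combination of $2p$ SN densities whose parameters lie in a fixed compact set with $\tau_\pm\leq\bar\tau_\pm$. By homogeneity we may assume that the coefficients are bounded. Using (\ref{cplx}) on a thin complex neighbourhood, Lemma~\ref{bautin} gives, for each $\eta>0$,
\begin{equation}\label{gauss}
|t(x)|\leq C_\eta\|t\|_1e^{-x^2/2(\bar\tau_\pm^2+\eta)},\qquad\pm x\geq0.
\end{equation}

\begin{alem}\label{split}
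Let $D\geq C$ and $\max_k|\lambda_k|\leq D$. There is $W\subset\{1,\ldots,p\}$ such that $t=\sum_{k\notin W}\pi_kf_{\theta_k}-f_0$ satisfies $|t|\leq D^Ch_\Psi f_0^{3/4}$.
\end{alem}
\begin{proof}
Write $\epsilon=\|f_\Psi-f_0\|_1\leq2h_\Psi$.

\textit{Step 1.} We claim that, for some constant $K_0$, the components outside
\[
\mathcal K=\{|\mu|\leq K_0,\ \tau_\pm^2\leq1.1\sigma_\pm^2\}
\]
have total weight at most $K_0\epsilon$. Otherwise take counterexamples with $K_0\to\infty$, along which all $(\mu_k,\tau_{k-},\tau_{k+})$ converge in the extended reals. Call a component light if its limit has finite $\mu$ and $\tau_\pm\leq\sigma_\pm$. Light components eventually lie in $\mathcal K$. So the others have total weight $\varpi>0$ with $\epsilon/\varpi\to0$. Let $w$ be their normalized mixture, and write $f_\Psi-f_0=t'+\varpi w$. Then $\|t'/\varpi+w\|_1\to0$.

Applying (\ref{gauss}) to $t'*\phi$ gives $\int(w*\phi-b_\eta)^+\to0$ for every $\eta>0$, where $b_\eta(x)=C_\eta e^{-x^2/2(\sigma_\pm^2+1+\eta)}$ for $\pm x\geq0$. Thus $w*\phi$ is tight, and components with $|\mu|+\sigma\to\infty$ have a vanishing share of $w$. Along a subsequence, some component with a finite limit keeps a positive share. That limit has $\tau_+>\sigma_+$ or $\tau_->\sigma_-$. Yet its convolution with $\phi$ is $O(b_\eta)$ for every $\eta$, which contradicts (\ref{mills}). This proves the claim. Enlarge $K_0$ so that $\mathcal K$ contains the true atoms.

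\textit{Step 2.} For one of the values $d=D^{-6^i}$, $0\leq i\leq p$, no $\sigma_k$ lies in $(d^6,d]$. Call a component in $\mathcal K$ narrow if $\sigma\leq d^6$. Let $W$ consist of the narrow components and those outside $\mathcal K$. Put $l=l(x)=d^2/\{D^2(1+|x|)\}$. Each density occurring in $t$ satisfies
\[
f_\theta(x+ly)=e^{\xi_1y+\xi_2y^2}\Big(c_1+c_2\int_0^ye^{\xi_3u+\xi_4u^2}du\Big)\quad\text{with }|\xi_i|\leq C.
\]
Lemma~\ref{bautin} on $0\leq y\leq1$, with homogeneity in the linear coefficients, gives
\begin{equation}\label{nik}
\sup_I|t|\leq\frac Cl\int_I|t|,\qquad I=[x,x+l].
\end{equation}
Let $\varpi$ now be the weight of the narrow components, and let $S$ be the union of their intervals $[\mu_k-\sigma_k,\mu_k+\sigma_k]$. Then
\[
\tfrac23\varpi\leq\epsilon+\int_S|t|\leq\epsilon+Cd^4D^2\|t\|_1,\qquad\|t\|_1\leq(K_0+1)\epsilon+\varpi.
\]
As $d^4D^2\leq D^{-2}$, we obtain $\|t\|_1\leq C\epsilon$.

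\textit{Step 3.} By (\ref{gauss}), $|t*\phi(x)|\leq C\epsilon e^{-x^2/2(1.15\sigma_\pm^2+1)}$ for $\pm x\geq0$. Differentiating $\int te^{sy}dy=e^{-s^2/2}\int(t*\phi)e^{sy}dy$ in $s$ gives
\[
\Big|\int y^jt(y)e^{sy}dy\Big|\leq C\epsilon e^{0.6\sigma_+^2s^2},\qquad s\geq0,\ j\leq K.
\]
Let $P(y)=\prod_i(y-z_i)/(1+|z_i|)$, where the $z_i$ are the sign changes of $t$. Its coefficients are bounded and $tP$ has one sign. So $\int|tP|e^{sy}dy$ obeys the same bound. For $x\geq0$, the choice $s=x/(1.2\sigma_+^2)$ gives $\int_I|tP|\leq C\epsilon e^{-x^2/2.4\sigma_+^2}$.

By (\ref{nik}), removing from $I$ the points within $cl$ of some $z_i$ loses at most half of $\int_I|t|$ if $c$ is small. On the rest of $I$ we have $|P|\geq\{cl/(3+x)\}^K$. Hence (\ref{nik}) and (\ref{tail}) give
\[
|t(x)|\leq D^C(1+x)^C\epsilon e^{-x^2/2.4\sigma_+^2}\leq D^C\epsilon f_0(x)^{3/4}.
\]
The case $x\leq0$ is symmetric.
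\end{proof}

The next lemma is the source of the exact constant. An {\em anchor} is a pair $(z,\delta)\in\mathbb R\times(0,\infty)$.

\begin{alem}\label{one}
Let $N^{-10}\leq\sigma_*\leq1$ and $\log(T/\sigma_*)\leq D\leq N^{1/5}$. Consider all $w=\pi f_\theta$ with $0<\pi\leq1$, $\sigma\geq\sigma_*$ and $|\lambda|\leq D$ for which $v=\min(w,w^2/f_0)$ has $\int v\leq D/N$. Each satisfies
\[
Nv(x)\leq D^C\sum_{(z,\delta)\in\mathcal A_0\cup\mathcal A_w}\frac1{\delta+|x-z|},\qquad x\in J,
\]
with all $\delta\geq e^{-2D}$. The set $\mathcal A_0$ does not depend on $w$ and has at most $CD$ anchors. The set $\mathcal A_w$ has at most two anchors, takes at most $CDT/\sigma_*$ values, and is empty if $\pi\geq N^{-1/2}$.
\end{alem}
\begin{proof}
We use repeatedly that
\begin{equation}\label{principle}
Nv(x)\leq CD/l\quad\text{if }v\geq cv(x)\text{ on an interval of length }l.
\end{equation}
If $x\in J$ and $Nv(x)\geq1$, then $|x-\mu|\leq CT\sigma$. Since $|(\log f_\theta)'(y)|\leq CD^2(1+|y-\mu|/\sigma)/\sigma$, both $w$ and $f_0$ vary by bounded factors within $\sigma_*/(TD^2)$ of $x$. Hence
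\begin{equation}\label{cap}
Nv\leq CD^3T/\sigma_*\leq e^{2D}\quad\text{on }J.
\end{equation}

\textit{Step 1: fixed anchors.} We describe the half line $x\geq0$; the other is symmetric. Let $x_1$ be its first point with $Nf_0\leq e^{2D}$. By (\ref{cap}), $v=w^2/f_0$ on $[0,x_1)$. By (\ref{tail}), $J\cap[x_1,\infty)$ splits into at most $CD$ {\em edge intervals}, on each of which $f_0$ varies by a bounded factor. Let $\mathcal A_0$ consist of their endpoints and $0$, each with $\delta=e^{-2D}$. Let $d(x)$ be the distance from $x$ to these points. By (\ref{cap}), a term $D^C/d(x)$ in a bound for $Nv(x)$ is accounted for by $\mathcal A_0$.

\textit{Step 2: at most one more anchor on each half line.} By (\ref{mills}), $w$ is comparable to a unimodal function with mode $\mu$, and $w\asymp\pi/\sigma$ within $2\omega$ of $\mu$. On $x\geq0$, $f_0$ is comparable to a decreasing function. So if $\mu>0$ and $0\leq x\leq\mu+\omega$, then $v\geq cv(x)$ on $[x,\mu+2\omega]$, and
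\begin{equation}\label{mode}
Nv(x)\leq CD/(\omega+|x-\mu|).
\end{equation}
On an edge interval with $\mu$ in its interior, (\ref{mode}) also holds for $x>\mu+\omega$, by using $[\mu,x]$ in (\ref{principle}). On any other edge interval $v$ is comparable to a monotone function, so $Nv\leq CD/d$. If $\mu\geq x_1$, the anchor $(\mu,\omega)$ therefore suffices. It is not needed if $\mu\notin J$.

Let $\mu<x_1$ and $x_0=\max(\mu,0)$. On $[x_0,x_1)$ we have $v\asymp re^Q$, where
\[
r(x)=\frac{(1+x)^{\nu_+}}{\{1+k_+(x-\mu)\}^2},\qquad Q(x)=\text{const}-\frac{(x-\mu)^2}{\tau_+^2}+\frac{(x-\mu_+)^2}{2\sigma_+^2}.
\]
The factor $r$ varies by a bounded factor within $\frac12\min(x,x-\mu)$ of $x$, and by a factor at most $e^{CD}$ on $[x_0,x_1]$. If $Q$ has a strict maximum $z\in(x_0,x_1)$, write $Q(x)=Q(z)-(x-z)^2/2s^2$. Then $s\geq\omega/2$ and $\tau_+^2<2\sigma_+^2$.

Move from $x$ in a direction in which $Q$ does not decrease. If $z$ is met, continue for a further distance $s$. Stop earlier on reaching $x_1$ or after a distance $\frac12\min(x,x-\mu)$. Then (\ref{principle}) and (\ref{mode}) give
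\begin{equation}\label{three}
Nv(x)\leq CD\Big\{\frac1{d(x)}+\frac1{\omega+|x-\mu|}+\frac1{s+|x-z|}\Big\},\qquad0\leq x<x_1.
\end{equation}
The second term can be omitted if $\mu\leq0$, and the third is absent if there is no such $z$.

If $z-x_0\leq Ds$, the third term is at most $CD$ times the second when $\mu>0$, and at most $CD$ times the first when $\mu\leq0$. If $z-x_0>Ds$, call $z$ {\em remote}. In that case (\ref{cap}) at $z$ gives
\begin{equation}\label{remote}
Nv(x)\leq e^{CD-D^2/8}\leq e^{-D^2/9}\quad\text{for }0\leq x<x_1,\ |x-z|\geq Ds/2,
\end{equation}
where for $x<x_0$ we used $v(x)\leq Cv(x_0)$. This bound is below $1/d(x)$. For $|x-z|<Ds/2$, the second term of (\ref{three}) is at most $C$ times the third. So each half line needs at most one further anchor. It is either $(z,s)$ with $z$ remote, or $(\mu,\omega)$ with $\mu\in J$ in the interior of that half line.

\textit{Step 3: counting.} Suppose only one anchor is needed in total. Lower its $\delta$ to $\sigma_*/(4D)$ and round its position to a multiple of this number. This leaves at most $CDT/\sigma_*$ choices.

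If two are needed, one is a remote point on a half line whose interior does not contain $\mu$. Say $\mu\leq0<z$. From $0<z/s^2=Q'(0)=2\mu/\tau_+^2-\mu_+/\sigma_+^2$ we get
\begin{equation}\label{opp}
|\mu|\leq C\tau_+^2\leq C\tau_+\leq C,\qquad Ds<z\leq Cs^2.
\end{equation}
Hence $|\mu|\leq CD\omega$, so $1/(\omega+|x-\mu|)\leq CD/|x|$ and the anchor $(\mu,\omega)$ can be dropped. A remote point $z'$ on the left satisfies $Ds'<|z'-\mu|\leq Cs'^2$, because the slope of its quadratic at $\mu$ is bounded. Thus both anchors have $1\leq\delta\leq CT$ and $|z|\leq C\min(\delta^2,T)$. Round $\delta$ to a power of two and $z$ to a multiple of it. Each anchor then has at most $C\sum_\delta\min(\delta,T/\delta)\leq C\sqrt T$ values, and the pair has at most $CT$.

\textit{Step 4: large weights.} Let $\pi\geq N^{-1/2}$. Integrate $v$ over the interval of length $\omega$ that starts at $\mu$ and points away from $0$. This gives
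\[
\min\{\pi,\ \pi^2/(\sigma f_0(\mu))\}\leq CD^2/N.
\]
As $D\leq N^{1/5}$, it follows that $\sigma f_0(\mu)\geq c/D^2$. So $|\mu|\leq C/f_0(\mu)\leq CD^3\omega$, and $(\mu,\omega)$ can again be dropped. Suppose a remote point existed, say on the right. Then $\sigma\leq2D\tau_+\leq CD$. Also $w(x_0)\asymp\pi/\sigma$, using (\ref{opp}) if $\mu\leq0$. Hence $Nv(x_0)\geq c/D^2$, contradicting (\ref{remote}).
\end{proof}

\begin{alem}\label{count}
For admissible $(\sigma_*,D)$, the densities $f_\Psi$ with $\Psi\in\Gamma_N(\sigma_*,D,m)$ and $Nh_\Psi^2\leq D$ form a union of at most $D^C(T/\sigma_*)^{p-m}$ cells.
\end{alem}
\begin{proof}
By (\ref{crude}) we may assume $D\leq N^c$ with $c$ small. Write $f_\Psi=f_0+t+w$ with $w=\sum_{k\in W}w_k$, as in Lemma~\ref{split}. We have
\[
|\sqrt{f_\Psi}-\sqrt{f_0+w}|\leq|t|/\sqrt{f_0},\qquad(\sqrt{f_0+w}-\sqrt{f_0})^2\asymp\min(w,w^2/f_0).
\]
Hence each $v_k=\min(w_k,w_k^2/f_0)$ has $\int v_k\leq D^C/N$, and
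\[
N(\sqrt{f_\Psi}-\sqrt{f_0})^2(x)\leq\frac{D^C}{1+|x|}+CN\sum_{k\in W}v_k(x).
\]
Apply Lemma~\ref{one} to each nonzero $w_k$, with $D^C$ in place of $D$, and add the anchor $(0,1)$. At most $p-m$ of the sets $\mathcal A_{w_k}$ are nonempty. So the combined set of anchors takes at most $D^C(T/\sigma_*)^{p-m}$ values. For each value, cut $J$ at the points $z$ and $z\pm2^i\delta$, $i\geq0$, for every anchor. There are at most $D^C$ intervals $I$. Each has $|I|\leq\delta+|x-z|$ for all $x\in I$ and all anchors. Lemma~\ref{grid} applies with $M\leq D^C$.
\end{proof}

\begin{proof}[Completion of the proof of Lemma~\ref{upper}]
Every admissible $D$ is at least $L_N^2/4$, and it is paired with at most $2D$ powers of two $\sigma_*$. For a power of two $D'\geq D$, the shell $D'<Nh_\Psi^2\leq2D'$ consists of at most $(2D')^Ce^{p\sqrt{D'}}$ cells. Summing (\ref{cb}) over all cells, shells and pairs shows that (\ref{up2}) fails on $\Omega_N$ with probability at most $e^{-cL_N^2}$.

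For $Nh_\Psi^2\leq D$, use Lemma~\ref{count} and (\ref{ca}). If $C$ in (\ref{up1}) is large, the failure probability on $\Omega_N$ is at most $D^{-3}e^{-L_N}$ for each $(\sigma_*,D,m)$. The total is at most $CL_N^{-4}/\log N$. These bounds are summable over powers of two $N$, so the Borel--Cantelli lemma applies. Without the term $L_N$, the total is at most $CL_N^{-4}\to0$.
\end{proof}

\subsection*{Proof of Lemma \ref{lower}}
\begin{proof}
Let $g_\mu$ be the $N(\mu,\sigma^2)$ density, and put
\[
v(\mu)=\int g_\mu^2/g,\qquad\xi_\mu=\frac{g_\mu/g-1}{\sqrt{v(\mu)-1}}.
\]
For small $\bar\sigma$ we have $2\leq c/\sigma\leq v(\mu)<\infty$, so $\xi_\mu(X)$ has mean $0$ and variance $1$. Let $\mu$ run over the multiples of $G\sigma$ in $[0,c_1T]$. Their number is of order $e^G/G$. Since $1/g(x)\leq Ce^{Cx^2}$, a small $c_1$ gives
\[
|\xi_\mu|\leq C\sigma^{-1/2}e^{C\mu^2}\leq N^{1/2-\varepsilon/3}.
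\]
By (\ref{tail}), $-\log g$ differs from a convex function by a bounded amount. So $v$ is comparable to a log-convex function. As $g_\mu g_{\mu'}=e^{-(\mu-\mu')^2/4\sigma^2}g^2_{(\mu+\mu')/2}$, distinct $\xi_\mu$ have correlation at most $\varrho=Ce^{-G^2/4}$.

Divide the values of $\mu$ into $j$ groups of nearly equal size. The maximum of $ce^G/G$ independent standard normal variables exceeds $(2G-10\log G)^{1/2}$ with probability at least $1-e^{-G^3}$. Compare with equal correlations $\varrho$ by Slepian's inequality. A centred Gaussian vector with the covariance of one group then has maximum at least
\[
x_G=\sqrt{2G}-CG^{-1/2}\log G
\]
with probability at least $1-e^{-G^2}$.

We use Proposition 2.1 of Chernozhukov {\em et al.} (2017). For $n$ i.i.d.\ centred vectors in $\mathbb R^d$ with unit variances and coordinates bounded by $b$, the normalized sum and the Gaussian vector with the same covariance give every rectangle probabilities that differ by at most $C\{b^2\log^7(dn)/n\}^{1/6}$. Here this is at most $N^{-c}$. Put $S_n(\mu)=\sum_{i\leq n}\xi_\mu(X_i)$. For one $n\in[N/2,N]$, each group thus contains a $\mu$ with $S_n(\mu)\geq\sqrt n\,x_G$, except with probability $j(e^{-G^2}+N^{-c})$.

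Split $[N/2,N]$ into $\lceil G^4\rceil$ nearly equal blocks and apply this at the start of each. By Bernstein's maximal inequality, a given $S_n(\mu)$ moves by more than $\sqrt N/G$ within a given block with probability at most $2e^{-cG^2}$. There are at most $e^{2G}$ such pairs. After enlarging $C$ in $x_G$, suitable $\mu_1,\ldots,\mu_j$ therefore exist for all $n$ at once, with the stated probability.

Take $\pi_l=\sqrt{2G/n}/\sqrt{v(\mu_l)-1}$. The ratio in the lemma is $1+Y$, where $Y=\sqrt{2G/n}\sum_l\xi_{\mu_l}$. We have $|Y|\leq N^{-\varepsilon/4}$ and $\sum_{i\leq n}Y(X_i)\geq2jG-C\log G$. For fixed distinct $\mu_1,\ldots,\mu_j$, $nEY^2\leq2jG+1$. By Bernstein's inequality, $\sum_{i\leq n}Y^2(X_i)\leq2jG+2$ for all such choices and all $n$, except with probability $\exp(-N^c)$. The bound $\log(1+y)\geq y-\frac12(1+|y|)y^2$ for $|y|\leq1/3$ completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm1}}
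\begin{proof}
We show that almost surely, for large $n$ and all $\Psi$,
\begin{equation}\label{global}
\Lambda_n(\Psi)\leq C\log n-cnh_\Psi^2+\sum_k\log^+(1/\sigma_k).
\end{equation}
Let $N$ be the power of two with $N/2<n\leq N$. If all $\sigma_k\geq N^{-10}$, then (\ref{global}) follows from (\ref{crude}), using (\ref{ca}) with $y=C\log N$ and (\ref{cb}) on the dyadic shells with $Nh_\Psi^2\geq C\log N$.

For smaller scales we use a spacing argument, as in Tanaka (2009). By the Borel--Cantelli lemma, $X_1,\ldots,X_N$ are eventually more than $2N^{-5}$ apart. Form $\Psi'$ by replacing each $\theta_k$ that has $\sigma_k<N^{-10}$ by $\theta_k'=(\mu_k,2N^{-10},0)$. The ratio $f_{\theta_k}/f_{\theta'_k}$ is at most $1/\sigma_k$ everywhere, and at most $1$ when $|x-\mu_k|\geq N^{-5}$. Hence $\ell_n(\Psi)\leq\ell_n(\Psi')+\sum_k\log^+(1/\sigma_k)$. If $\varpi$ is the weight of the replaced components, $f_{\Psi'}$ puts mass at least $2\varpi/3$ on a set of $f_0$-mass $O(N^{-10})$. So $\varpi\leq Ch_{\Psi'}^2+1/N$, and $h_\Psi^2\leq C(h_{\Psi'}^2+1/N)$. This proves (\ref{global}).

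By P1 and (\ref{global}), $p\ell_n(\Psi)-\ell_n(\Psi_0)\leq C\kappa_n-cnh_\Psi^2$. At the PMLE the left side is at least $-\kappa_n-1$, which gives the rate.

From any subsequence, extract one along which all weights and parameters converge in the extended reals. A component that leaves every compact subset of $\bar\Theta$ has density tending to zero a.e. Since $f_{\tilde\Psi_n}\to f_0$ in $L^1$, the limits of the other components add up to $f_0$. In particular they carry weight one. The last assertion now follows from Lemma~\ref{fibre}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm2}}
\begin{proof}
The following bounds hold almost surely for large $n$. Let $N$ be the power of two with $N/2<n\leq N$. Put $\mathcal P=-p_n(\tilde\Psi_n)\geq0$ and $D_n=G_n+b_n+1/b_n$. Comparison with $\Psi_0$, the convergence of $s_n^2$ and (\ref{elem}) give
\begin{equation}\label{self}
\mathcal P\leq\Lambda_n(\tilde\Psi_n)+C(1+b_n),\qquad\tilde\sigma_k^2\geq\frac{ca_n}{1+\mathcal P},\qquad\tilde\lambda_k^2\leq2+\frac{2\mathcal P}{b_n}.
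\end{equation}
With (\ref{global}) this yields $\mathcal P\leq C(\log n+b_n)=o(n)$. Lemma~\ref{upper} is uniform in $(\sigma_*,D)$. We may thus apply it with the random admissible values $\sigma_*^2\asymp a_n/(1+\mathcal P)$ and $D\asymp(D_n+\mathcal P)^2$, and obtain
\begin{equation}\label{upn}
\Lambda_n(\tilde\Psi_n)\leq(p-m_n)G_n+C\log(D_n+\mathcal P)+L_n.
\end{equation}
As $L_n\leq2G_n$, (\ref{self}) now gives $\mathcal P\leq CD_n$. Using (\ref{self}) again, together with (\ref{up2}),
\begin{equation}\label{loc}
\min_k\tilde\sigma_k\geq\sqrt{a_n}/D_n^3,\qquad\max_k|\tilde\lambda_k|\leq D_n^3,\qquad nh^2_{\tilde\Psi_n}\leq D_n^3.
\end{equation}

If $p>p_0$, apply Lemma~\ref{lower} with $g=f_0$, $j=p-p_0$, $\varepsilon/3$ in place of $\varepsilon$, and a power of two $\sigma\asymp\sqrt{a_n}$. Its failure probabilities are summable over all powers of two $N$ and $\sigma$ in its range. The resulting mixture has penalty $-b_n\rho(\Psi_0)-O(1)$. Hence
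\[
p\ell_n(\tilde\Psi_n)-\ell_n(\Psi_0)\geq(p-p_0)G_n-C\log G_n-b_n\rho(\Psi_0),
\]
which also holds when $p=p_0$. Put $R_n=\sum_k\rho(\tilde\lambda_k)-\rho(\Psi_0)$. Combining with (\ref{upn}) gives the key inequality
\begin{equation}\label{key}
(m_n-p_0)G_n+b_nR_n\leq L_n+C\log D_n.
\end{equation}
By P2, $\log D_n=o(G_n+b_n)$. By Theorem~\ref{thm1} and Lemma~\ref{fibre}, $m_n\geq p_0$ eventually and $\liminf R_n\geq0$.

Suppose that a subsequence of $\tilde\Psi_n$ converges to some $\Psi\neq\Psi_0$. Each atom of $\Psi$ attracts a component whose weight is bounded below. By Lemma~\ref{fibre}, along this subsequence $R_n\geq\delta$ eventually for some $\delta>0$, and $m_n>p_0$ if $\Psi_0$ is minimal.

In case (b), (\ref{key}) gives $G_n+\delta b_n\leq L_n+o(G_n+b_n)$. This is impossible because $\liminf G_n/L_n>1$. If also $b_n=O(G_n)$, then (\ref{key}) gives $(m_n-p_0)G_n\leq L_n+o(G_n)$ along the whole sequence, so $m_n=p_0$ eventually.

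In case (c), $G_n\leq\log n$ implies $\delta b_n\leq CL_n+C\log b_n$, which is again impossible.

In case (a), (\ref{key}) holds without $L_n$ with probability tending to one. Every subsequence thus has a further subsequence along which it holds eventually, almost surely. There a limit $\Psi\neq\Psi_0$ would give $G_n+\delta b_n=o(G_n+b_n)$. This proves convergence in probability.
\end{proof}

\subsection*{Proof of Theorem \ref{thm3}}
\begin{proof}
We construct a density close to $f_0$ under which the PMLE moves away from $\Psi_0$, and then change measure. Distances to $V$ are measured in $L^1$. Orthogonality refers to $\langle u,v\rangle=\int uv/f_0$.

\textit{Step 1: the model of order $p_0$.} Near a normal atom, $f_\theta$ is a smooth function of its mean, its variance and $\Delta$. Its cumulant generating function differs from that of the normal law with the same mean and variance by $c\Delta^3s^3+O(\Delta^4)$. We therefore use the mean, the variance and $\Delta^3$ as coordinates near normal atoms, and $\theta$ near the others. Let $\xi\in\mathbb R^{4p_0}$ collect the deviations of these coordinates and of the weights from their true values. Taylor's formula gives
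\begin{equation}\label{taylor}
t:=\sum_{k\leq p_0}\pi_kf_{\theta_k}-f_0=\mathcal L\xi+O(|\xi|^{4/3})f_0^{3/4}.
\end{equation}
By regularity, $\mathcal L$ is a linear isomorphism onto $V$. Hence
\begin{equation}\label{tangent}
\operatorname{dist}(t,V)=o(\|t\|_1)\quad\text{as }\xi\to0.
\end{equation}

\textit{Step 2: a direction available to a mirror pair.} Let the first atom be normal, with density $\phi_1$, and put $z=(x-\mu_{01})/\sigma_{01}$. For $\lambda_*>0$, replace the first component by
\[
\tfrac12(1+c_1)f_{(\mu,\sigma,\lambda_*+c_2)}+\tfrac12(1-c_1)f_{(\mu,\sigma,-\lambda_*)}.
\]
At the true $(\mu,\sigma)$ and $c_1=c_2=0$ this equals $\phi_1$. Its derivatives in $c_1$ and $c_2$ there are
\[
u_1=\phi_1\{2\Phi(\lambda_*z)-1\},\qquad u_2=\phi_1z\phi(\lambda_*z).
\]
This model of order $p_0+1$ has an expansion like (\ref{taylor}). Its directions are spanned by $u_1$, $u_2$, and the $v\in V$ that have integral zero and no term $z^3\phi_1$.

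Let $\Pi$ be the orthogonal projection onto $V$. The coefficient of $z^3\phi_1$ in $\Pi u_1$ is real analytic in $\lambda_*$. As $\lambda_*\to0$ it is asymptotic to a nonzero multiple of $\lambda_*^3$. So we can fix $\lambda_*$ at which it is nonzero and for which $\omega_*=\sigma_{01}/\sqrt{1+\lambda_*^2}$ is smaller than every true $\omega$. Choose $u\in u_2+\mathbb Ru_1$ such that $\Pi u$ has no term $z^3\phi_1$. Since $f_0\in V$, $\int\Pi u=\int u=0$. Thus $u-\Pi u$ is an available direction, and it is orthogonal to $V$.

The Fourier transform of an SN density satisfies
\begin{equation}\label{cf}
\hat f_\theta(s)=2e^{i\mu s-\sigma^2s^2/2}\Phi(i\Delta s),\qquad|\hat f_\theta(s)|\asymp\frac{e^{-\omega^2s^2/2}}{1+|\Delta s|},\qquad\theta\in\bar\Theta.
\end{equation}
By (\ref{cplx}), if $\omega>\bar\omega>0$, then $|\hat f_\theta(s)|\leq Ce^{-\bar\omega^2s^2/2}$ on a complex neighbourhood of $\theta$. So the transforms of the members of $V$ are $O(e^{-\bar\omega^2s^2/2})$ for some $\bar\omega>\omega_*$. Also $\hat u_1(s)=O(e^{-\omega_*^2s^2/2})$ and $|\hat u_2(s)|=c|s|e^{-\omega_*^2s^2/2}$. Hence $u-\Pi u\neq0$. Its multiple $\psi$ with $\langle\psi,\psi\rangle=1$ satisfies
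\begin{equation}\label{psi}
|\hat\psi(s)|\asymp se^{-\omega_*^2s^2/2}\quad\text{as }s\to\infty.
\end{equation}

\textit{Step 3: this direction is not available near $\Psi_0$.} We claim that there is $\eta>0$ such that, for all small $\epsilon>0$ and all $\Psi$ near $\Psi_0$ with at most $p_0+1$ atoms,
\begin{equation}\label{sep}
\|f_\Psi-f_0-\epsilon\psi\|_1\geq2\eta\epsilon.
\end{equation}
Otherwise $(f_\Psi-f_0)/\epsilon\to\psi$ in $L^1$ along a sequence with $\Psi\to\Psi_0$ and $\epsilon\to0$. We may assume that $p_0$ of the component parameters converge to the true atoms. Let $\pi f_\theta$ be the remaining component.

Suppose first that $\theta$ has a limit point in $\bar\Theta$ with $\omega>\omega_*$. Along a subsequence, Lemma~\ref{bautin} applied to Fourier transforms gives $|\hat f_\Psi-\hat f_0|(s)\leq Ce^{-\bar\omega^2s^2/2}\|f_\Psi-f_0\|_1$ for some $\bar\omega>\omega_*$. Dividing by $\epsilon$ and passing to the limit contradicts (\ref{psi}).

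In the remaining case $\theta$ stays away from the true atoms. Then $\pi\to0$, and $f_\Psi-f_0=t+\pi f_\theta$ with $t$ as in (\ref{tangent}). Every $L^1$ limit point of $f_\theta$ is some $f_{\theta'}$ with $\theta'\in\bar\Theta$ and $\omega'\leq\omega_*$. By (\ref{cf}) it is not in $V$. As $V$ is finite dimensional, $\operatorname{dist}(f_\theta,V)\geq c$ eventually. So $c\pi\leq C\epsilon+o(\epsilon+\pi)$, and $\pi=O(\epsilon)$. Along a subsequence $t/\epsilon\to v\in V$, and then $\psi-v$ is zero or a multiple of some $f_{\theta'}$. This contradicts (\ref{cf}) and (\ref{psi}).

\textit{Step 4: the alternative.} Put $\gamma=\limsup G_n/L_n<1$, and fix $\gamma<\gamma_1<\gamma_2<1$. From now on $N=n$, $L=L_n$ and $\epsilon=\sqrt{2\gamma_1L/n}$. Step 2 provides a mixture $f^\dagger$ of order $p_0+1$, with parameters in a fixed compact set, such that
\[
f^\dagger=f_0+\epsilon\psi+O(\epsilon^{4/3})f_0^{3/4},\qquad|\log(f^\dagger/f_0)(x)|\leq C\epsilon^{1/3}(1+x^2).
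\]
The second bound holds because the weights and the $\theta_k$ move by $O(\epsilon^{1/3})$. Let $f^*$ be the density equal to $f^\dagger$ on $|x|\leq\log n$ and to a multiple of $f_0$ elsewhere, and put $P^*=P_{f^*}$. Then $f^*/f_0\to1$ uniformly, $\|f^*-f^\dagger\|_1=o(1/n)$, and $\int(f^*-f_0)^2/f_0\sim\epsilon^2$. So $P^*(\Omega_n)\to1$. Under $P^*$, the sum $\sum_{i\leq n}\log(f^*/f_0)(X_i)$ has mean $(\gamma_1+o(1))L$ and variance $O(L)$. Hence
\begin{equation}\label{lr}
P^*\Big(\sum_{i\leq n}\log(f^*/f_0)(X_i)\leq\gamma_2L\Big)\to1.
\end{equation}

Write $\Lambda^*(\Psi)=\sum_{i\leq n}\log(f_\Psi/f^*)(X_i)$. Add $p-p_0-1$ normal components of scale $\sigma\asymp\sqrt{a_n}$ to $f^\dagger$, using Lemma~\ref{lower} with $g=f^*$. On $\Omega_n$ the densities $f^\dagger$ and $f^*$ agree at the data. The penalty of this competitor is $O(1+b_n)=o(L)$ in $P^*$-probability. Since $p_n\leq0$, with $P^*$-probability tending to one
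\begin{equation}\label{good}
\Lambda^*(\tilde\Psi_n)\geq(p-p_0-1)G_n-o(L).
\end{equation}

\textit{Step 5: mixing distributions near $\Psi_0$ do worse.} Fix $\delta\in(0,1/4)$ with $(1-4\delta)^2\gamma_1>\gamma$. Bounded functions are dense in $L^2(f_0)$, and $V$ is finite dimensional. So there is a bounded $\varphi$ with
\[
\int\varphi v=0\ \ (v\in V),\qquad\int\varphi^2f_0=1,\qquad\int\varphi\psi>1-\delta.
\]
Let $\mathcal U$ be a small neighbourhood of $\Psi_0$, and let $\mathcal F_n$ be the set of $\Psi\in\mathcal U$ that satisfy the bounds (\ref{loc}). We claim that, with $P^*$-probability tending to one,
\begin{equation}\label{bad}
\sup_{\mathcal F_n}\Lambda^*\leq(p-p_0-1)G_n-cL.
\end{equation}

Split $\mathcal F_n$ according to the number $m$ of weights that are at least $n^{-1/2}$. Deleting the other components and renormalizing changes $\Psi$ and $f_\Psi$ by $o(\epsilon)$ in total variation. In particular $m\geq p_0$ if $\mathcal U$ is small. Since $\log D_n=o(L)$, Lemma~\ref{count} divides any subclass with a given $m$ into at most $\exp\{(p-m)G_n+o(L)\}$ cells. Suppose an event $A$ has $P^*(A)\to1$, and $P_q(A)\leq Ce^{-\beta L}$ for the density $q$ of each of these cells. Then Lemma~\ref{cell} with small $\zeta$ shows that, for every $\beta'<\beta$, with $P^*$-probability tending to one
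\begin{equation}\label{test}
\Lambda^*\leq(p-m)G_n-\beta'L\quad\text{on the subclass.}
\end{equation}

One such event is the following. Suppose $\|f_\Psi-f^\dagger\|_1\geq r\epsilon$ on the subclass, for a fixed $r>0$. As $f_\Psi-f^\dagger$ changes sign at most $K$ times, the distribution functions of $q$ and $f^*$ differ somewhere by at least $2c_0r\epsilon$, where $c_0=1/(6K+6)$. Let $A$ be the event that the empirical distribution function is uniformly within $c_0r\epsilon$ of that of $f^*$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $P^*(A)\to1$ and $\beta=4c_0^2\gamma_1r^2$.

We now treat the three ranges of $m$.
\begin{itemize}
\item If $m\geq p_0+2$, use the sure event and $\beta=0$. As $G_n\geq L/2$, (\ref{test}) gives the bound in (\ref{bad}).
\item If $m=p_0+1$, then (\ref{sep}) allows $r=\eta$. So $\beta>0$, and (\ref{test}) again gives the bound.
\item If $m=p_0$, it suffices to obtain $\beta>\gamma$. For a large fixed $r$, the event above does this on the subclass with $\|f_\Psi-f^\dagger\|_1\geq r\epsilon$. On the rest, $\|f_\Psi-f_0\|_1\leq(r+2)\epsilon$. If $\mathcal U$ is small enough, (\ref{tangent}) then gives $\int\varphi q\leq\delta\epsilon$. Also $\int\varphi^2q\to1$ uniformly. Take
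\[
A=\Big\{n^{-1}\sum_{i\leq n}\varphi(X_i)\geq(1-2\delta)\epsilon\Big\}.
\]
Chebyshev's inequality gives $P^*(A)\to1$. Bernstein's inequality gives $P_q(A)\leq e^{-\beta L}$ with $\beta=(1-4\delta)^2\gamma_1>\gamma$.
\end{itemize}
This proves (\ref{bad}). Together with (\ref{good}), it shows that $P^*(\tilde\Psi_n\notin\mathcal F_n)\to1$.

\textit{Step 6: change of measure.} Let $n_k=\lceil\exp(k^{1/\gamma_2})\rceil$ and $E_k=\{\tilde\Psi_{n_k}\notin\mathcal F_{n_k}\}$. Suppose that, for some $k_0$, no $E_k$ with $k\geq k_0$ occurs with $P_{f_0}$-probability $\delta'>0$. Let $H_k$ be the event that none of $E_{k_0},\ldots,E_{k-1}$ occurs. It depends only on the first $n_{k-1}$ observations.

Take $f^*$ for $n=n_k$. Then $n_{k-1}h^2(f^*,f_0)\leq CL_{n_k}n_{k-1}/n_k\to0$, so $P^*(H_k)\geq\delta'-o(1)$. By Step 5 and (\ref{lr}), for large $k$,
\[
P_{f_0}(H_k\cap E_k)\geq e^{-\gamma_2L_{n_k}}\{\delta'-o(1)\}\geq\frac{\delta'}{2k}.
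\]
The events $H_k\cap E_k$ are disjoint, so this is impossible. Hence almost surely $\tilde\Psi_n\notin\mathcal F_n$ infinitely often. The derivation of (\ref{loc}) used only P2, so those bounds hold for all large $n$ almost surely. Therefore $\tilde\Psi_n\notin\mathcal U$ infinitely often.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Azzalini, A. (1985). A class of distributions which includes the normal ones. {\em Scand. J. Statist.} 12, 171--178.
\item Chen, J., Tan, X. and Zhang, R. (2008). Inference for normal mixtures in mean and variance. {\em Statist. Sinica} 18, 443--465.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. {\em Ann. Probab.} 45, 2309--2352.
\item Ciuperca, G., Ridolfi, A. and Idier, J. (2003). Penalized maximum likelihood estimator for normal mixtures. {\em Scand. J. Statist.} 30, 45--59.
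\item Fran\c coise, J.-P. and Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. {\em J. Funct. Anal.} 146, 185--205.
\item Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. {\em IEEE Trans. Inform. Theory} 59, 1115--1128.
\item Gr\"unwald, P. D. and Mehta, N. A. (2019). A tight excess risk bound via a unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity. {\em Algorithmic Learning Theory}; arXiv:1710.07732.
\item Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. {\em Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer}, Vol. II, 807--810.
\item Ho, N. and Nguyen, X. (2019). Singularity structures and impacts on parameter estimation in finite mixtures of distributions. {\em SIAM J. Math. Data Sci.} 1, 730--758.
\item Jin, L., Chiu, S. N., Zhao, J. and Zhu, L. (2023). A constrained maximum likelihood estimation for skew normal mixtures. {\em Metrika} 86.
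\item Jin, L., Xu, W., Zhu, L. and Zhu, L. (2016). Penalized maximum likelihood estimator for skew normal mixtures. arXiv:1608.01513. A version in Chinese appeared in {\em Sci. Sin. Math.} 49 (2019), 1225--1250.
\item Lin, T. I., Lee, J. C. and Yen, S. Y. (2007). Finite mixture modelling using the skew normal distribution. {\em Statist. Sinica} 17, 909--927.
\item Liu, X. and Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. {\em J. Statist. Plann. Inference} 123, 61--81.
\item Opper, M. and Haussler, D. (1999). Worst case prediction over sequences under log loss. In {\em The Mathematics of Information Coding, Extraction and Distribution}. Springer.
\item Tanaka, K. (2009). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when penalty is imposed on the ratios of the scale parameters. {\em Scand. J. Statist.} 36, 171--184.
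\item van den Dries, L. (1998). {\em Tame Topology and O-minimal Structures}. Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\em Weak Convergence and Empirical Processes}. Springer.
\item Wilkie, A. J. (1999). A theorem of the complement and some new o-minimal structures. {\em Selecta Math.} 5, 397--421.
\end{list}}

\end{document}
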